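# Directional openness and approximately nondominated solutions in infinite dimensions: the critical degree of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the sum $f+K$ of a smooth objective with finitely many components and a domination structure. In finite dimensions, an injectivity condition implies that this sum is open in a given direction $k$. We ask whether the same is true for polynomial objectives on infinite dimensional reflexive spaces, and we show that the answer depends on the degree. For a constant polyhedral cone, the criterion holds in every degree if $k$ is an interior point, exactly up to degree three if $k$ lies inside a face of codimension one, and exactly up to degree two otherwise. At boundary points of Lorentz and semidefinite cones the critical degree is two. For variable domination structures it drops to one. The counterexamples are explicit polynomials on a separable Hilbert space. We deduce necessary conditions for approximately nondominated solutions without interiority or Aubin assumptions, with the same sharp bounds on the degree.

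**Mathematics subject classifications (MSC 2020):** 49J53, 90C29, 46G25

## 1 Introduction

In vector optimization with a variable domination structure (vds, for short), the ordering cone depends either on the decision, through a mapping $K:X\rightrightarrows Y$, or on the outcome, through a mapping $Q:Y\rightrightarrows Y$ (see [2], [8]). Durea, Günther, Strugariu and Tammer [6] obtain necessary conditions for approximate solutions of such problems from an openness theorem. At an approximate solution, the sum of the objective and the vds cannot cover a long segment in the direction $-k$. An injectivity condition, tested on the multipliers with $\langle y^*,k\rangle=1$, forces it to cover such a segment.

Their openness results [6, Theorems 4.5 and 4.8] are stated in finite dimensional spaces (see [7] for directional openness, and [5] for further finite dimensional criteria). By contrast, the coderivative criterion for ordinary openness holds in all Asplund spaces [13, Theorem 4.1].

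We ask whether the decision space has to be finite dimensional when the objective is very regular, namely a polynomial with finitely many components. Call *critical degree* the largest $d$ such that the criterion of Definition 2.2 holds for all polynomials of degree at most $d$ on all reflexive spaces. We prove the following.

| Domination structure and direction | Critical degree |
|---|---|
| constant cone $C$, with $k\in\operatorname{int}C$ | $\infty$ |
| constant cone, with $k$ inside a face of codimension one | $3$ |
| constant polyhedral cone, at any other $k$ | $2$ |
| Lorentz or semidefinite cone ($\dim Y\ge3$), with $k$ on the boundary | $2$ |
| the class of all vds with closed graph | $1$ |

The first line is classical. The main contributions are the cubic case and three counterexamples in $\ell_2$, of degrees two, three and four. The last two satisfy every assumption of [6, Theorem 4.8] except $\dim X<\infty$.

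The difficulty is that the normalized multipliers form an unbounded set when $k$ is a boundary point. The closest earlier results we know concern asymptotic KKT conditions. Börgens, Kanzow, Mehlitz and Wachsmuth prove these conditions in reflexive spaces under a weak closedness assumption on the constraints [3, Proposition 3.3]. They also give a counterexample on $\ell_1$ with infinitely many linear constraints [3, Example 3.6]. In Hilbert space, a nonsmooth counterexample to the related fuzzy sum rule is known [16]. Our positive results assume no weak closedness. Our quartic example shows that asymptotic KKT conditions can fail in Hilbert space for a linear objective and one polynomial constraint.

Several ideas come from elsewhere. The quadratic case uses facial reduction in the manner of Borwein and Wolkowicz [4]. Lemma 4.3 was suggested by the convexity of the set of local minima of a cubic, proved by Ahmadi and Zhang [1]. Theorem 3.2 is in the spirit of Kakutani's mapping without fixed points [12]. Proposition 4.6 starts from Shkarin's use of continuous spectrum to construct a quartic violating Rolle's theorem ([15], see also [10]). We need a uniform lower bound for the logarithmic gradient, which is stronger than the absence of critical points, and we obtain it by adding a cubic term.

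Section 2 introduces the criterion. Sections 3 and 4 treat variable and constant structures, respectively. Necessary conditions follow in Section 5, and Section 6 contains the conclusions.

Throughout, $X$ is a real Banach space, $Y$ is a finite dimensional normed space, and $k\in Y$ is a unit vector. Open and closed balls are written $B(x,r)$ and $\overline B(x,r)$, and $C^+$ is the positive dual of a cone $C$. All polynomials are continuous. We identify separable infinite dimensional Hilbert spaces with $\ell_2$.

## 2 Approximate solutions and directional openness

Let $f:X\to Y$ be continuously Fréchet differentiable. A vds is a mapping $K:X\rightrightarrows Y$ whose values are closed, convex and pointed cones. We always assume that $k\in K(x)$ for all $x$. A structure $Q:Y\rightrightarrows Y$ is covered by taking $K=Q\circ f$.

**Definition 2.1** (approximately nondominated solutions, [6]). Let $\varepsilon>0$ and $\delta\ge0$. A point $\bar x$ is an *$(\varepsilon,\delta,k)$-nondominated solution* with respect to $K$ if
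$$f(x)-f(\bar x)+\delta k\notin -K(x)\setminus\{0\}\quad\text{for all }x\in B(\bar x,\varepsilon).$$

Pointedness gives $(0,\infty)k+K(x)\subseteq K(x)\setminus\{0\}$. Hence, as in [6, Proposition 4.1], such a solution satisfies
$$f(\bar x)-\tau k\notin (f+K)(B(\bar x,\varepsilon))\quad\text{for all }\tau>\delta. \tag{2.1}$$

**Definition 2.2** (the criterion). For $\bar x\in X$ and $c,r>0$, consider the following properties.

**(I)** (Injectivity Condition) For all $x_1,x_2\in B(\bar x,r)$ and all $y^*\in K(x_2)^+$ with $\langle y^*,k\rangle=1$, one has $\|f'(x_1)^*y^*\|\ge c$.

**(O)** (Directional Openness) For all $\rho\in(0,r]$ and $\tau\in(0,c\rho)$, one has $f(\bar x)-\tau k\in(f+K)(B(\bar x,\rho))$.

We say that *the criterion holds* for $(f,K)$ if (I) implies (O) for all $\bar x,c,r$. We call $(f,K)$ a *counterexample* if, for some $c,r>0$, condition (I) holds at an $(r,0,k)$-nondominated solution.

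By (2.1), a counterexample is not directionally open at that solution with any modulus.

**Remark 2.3.** If $K$ has closed graph, then $0\in\widehat D^*K(x_2,0)(y^*)$ for every $y^*\in K(x_2)^+$. Thus (I) is the part of the injectivity condition of [6, Theorem 4.8] obtained by taking $F=f$, $\Omega=X$ and, in the notation used there, $y_2=0$, $x_2^*=0$, $z^*=0$.

For constant $K$ the two conditions are equivalent up to the constants. Indeed, the coderivatives of $K$ then contain at most $0$. If $\|f'\|\le L$ on $B(\bar x,r)$, condition (I) therefore implies the condition of [6] with constant $c/(1+2L)$. The transversality conditions of [6] are automatic in this case.

We shall use (I) in a primal form.

**Lemma 2.4.** *Let $X$ be reflexive and let (I) hold. Then for all $x_1,x_2\in B(\bar x,r)$ there is $v\in X$ with $\|v\|\le1/c$ and $f'(x_1)v+k\in-K(x_2)$.*

**Proof.** The set $f'(x_1)\overline B(0,1/c)$ is compact, so its sum with $K(x_2)$ is closed and convex. If this sum does not contain $-k$, strict separation gives $y^*\in K(x_2)^+$ with $\langle y^*,k\rangle>\|f'(x_1)^*y^*\|/c$. After normalization, this contradicts (I). $\square$

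## 3 Directional openness for variable domination structures

We first show that (I) suffices in finite dimensions, without transversality and without coderivatives of $K$. We use the Kakutani–Glicksberg theorem [11]: a set-valued self-mapping of a nonempty compact convex subset of a normed space has a fixed point if it has closed graph and nonempty convex values.

**Theorem 3.1.** *Let $K$ be a vds with closed graph. The criterion holds for $(f,K)$ under either of the following assumptions:*

*(a) (Dimension Condition) $X$ is finite dimensional;*

*(b) (Degree Condition) $f$ is affine.*

**Proof.** Assume (I), and fix $\rho\in(0,r]$ and $\tau\in(0,c\rho)$.

(a) Let $\mathcal P$ be the set of $(1/c)$-Lipschitz paths $\gamma:[0,\tau]\to X$ with $\gamma(0)=\bar x$. It is convex and compact in the uniform norm, and its paths stay in $B(\bar x,\rho)$. Define
$$\Psi(\gamma):=\Big\{\eta\in\mathcal P\ \Big|\ \int_0^\tau f'(\gamma(t))\eta'(t)\,dt+\tau k\in-K(\gamma(\tau))\Big\}.$$
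This set is convex. To see that it is nonempty, consider the mapping
$$t\mapsto\{v\in\overline B(0,1/c)\mid f'(\gamma(t))v+k\in-K(\gamma(\tau))\}.$$
It has compact graph and, by Lemma 2.4, nonempty values. It therefore has a measurable selection, and the primitive of this selection starting at $\bar x$ belongs to $\Psi(\gamma)$.

If $\gamma_j\to\gamma$ and $\eta_j\to\eta$ in $\mathcal P$, then $f'\circ\gamma_j\to f'\circ\gamma$ uniformly and $\eta_j'\to\eta'$ weakly$^*$ in $L^\infty$. Since $K$ has closed graph, so does $\Psi$. A fixed point $\gamma$ of $\Psi$ satisfies
$$f(\gamma(\tau))-f(\bar x)+\tau k\in-K(\gamma(\tau)),$$
which is the required inclusion.

(b) Let $L$ be the linear part of $f$, and take $a\in(\tau/\rho,c)$. The unit sphere of $L^*(Y^*)$ is compact. Hence there is a finite dimensional subspace $X_0$ with $\|x^*|_{X_0}\|\ge(a/c)\|x^*\|$ for all $x^*\in L^*(Y^*)$. The restrictions of $f$ and $K$ to $\bar x+X_0$ satisfy (I) with constant $a$, so part (a) applies. $\square$

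The degree in (b) cannot be raised, even for very regular structures.

**Theorem 3.2.** *There are a quadratic polynomial $f:\ell_2\to\mathbb R^4$ and a structure $Q:\mathbb R^4\rightrightarrows\mathbb R^4$ such that $(f,Q\circ f)$ is a counterexample for $k=(1,0,0,0)$. Each $Q(y)$ is the image of $\mathbb R^4_+$ under an invertible matrix depending polynomially on $y$.*

**Proof.** Regard $L^2((0,1);\mathbb C)$ as a real Hilbert space, and put $(Jz)(\sigma):=i\int_0^\sigma z$. On the Hilbert space $X:=\mathbb R\times L^2((0,1);\mathbb C)$, with points $x=(t,z)$, define
$$f(x)=(f_0,f_1,f_2,f_3)(x):=\big(t,\ \|Jz\|^2,\ \langle Jz,z-t\mathbf 1\rangle,\ \|z-t\mathbf 1\|^2\big).$$
For $\theta\in\mathbb R$, put $n_\theta:=(0,1,-2\theta,\theta^2)$ and
$$C_\theta:=\{y\in\mathbb R^4\mid y_0\ge0,\ y_0+y_2\ge0,\ y_0+y_3\ge0,\ \langle n_\theta,y\rangle\ge0\}.$$
The four defining functionals have determinant $\pm1$, and $k\in C_\theta$. Set $Q(y):=C_{2y_0^2-y_3}$.

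We have
$$\langle n_\theta,f(x)\rangle=\|Jz-\theta(z-t\mathbf 1)\|^2. \tag{3.1}$$
Solving the integral equation $Jz=\theta(z-t\mathbf 1)$ shows that the zero set of (3.1) is the line spanned by $v_\theta$, where
$$v_0:=(1,0),\qquad v_\theta:=(1,e^{i\sigma/\theta})\quad(\theta\ne0).$$
In particular, $\langle n_\theta,f'(x)v_\theta\rangle=0$ for every $x$, and $\|v_\theta\|\le\sqrt2$.

Every $y^*\in C_\theta^+$ with $\langle y^*,k\rangle=1$ has the form $(1,0,\mu_2,\mu_3)+\mu n_\theta$, where $\mu,\mu_2,\mu_3\ge0$ and $\mu_2+\mu_3\le1$. Since $\|Jz\|\le\|x\|$ and $\|z-t\mathbf 1\|\le\sqrt2\|x\|$, we obtain
$$\langle y^*,f'(x)v_\theta\rangle=1+\mu_2f_2'(x)v_\theta+\mu_3f_3'(x)v_\theta\ge1-6\|x\|.$$
This holds for all $\theta$, so (I) holds at $0$ with $r=1/12$ and $c=1/3$.

Now suppose that $\|x\|<r$ and $f(x)\in-Q(f(x))$. Put $\theta:=2t^2-\|z-t\mathbf 1\|^2$. By (3.1), $x=tv_\theta$. If $\theta\ne0$, then
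$$\theta=2t^2-t^2\int_0^1|e^{i\sigma/\theta}-1|^2\,d\sigma=2t^2\theta\sin(1/\theta),$$
which is impossible because $2t^2<1$. Hence $\theta=0$ and $z=0$. The definition of $\theta$ then gives $t=0$. Thus $0$ is an $(r,0,k)$-nondominated solution. $\square$

This example concerns condition (I). We do not claim that it satisfies the stronger condition of [6], which involves the coderivative of $K$.

## 4 Directional openness for constant domination structures

In this section $K\equiv C$, and we write
$$\mathcal N:=\{n\in C^+\mid\langle n,k\rangle=0\}.$$
By separation, $\mathcal N=\{0\}$ if and only if $k\in\operatorname{int}C$.

**Definition 4.1** (flat and curved points).

(i) The cone $C$ is *flat at $k$* if $C+\mathbb Rk$ is a closed half-space or a hyperplane. Equivalently, $k$ lies in the relative interior of a face of codimension one in $Y$.

(ii) The cone $C$ is *curved at $k$* if there are $e_1,e_2\in Y$ such that
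$$\xi_0k+\xi_1e_1+\xi_2e_2\in C\ \Longrightarrow\ \xi_1\ge0\ \text{ and }\ \xi_2^2\le\xi_0\xi_1. \tag{4.1}$$

**Remark 4.2.** (i) If $\dim\mathcal N\ge2$, then $C$ is curved at $k$. Take $n_0\in\operatorname{int}C^+$ with $\langle n_0,k\rangle=1$, and take independent $n_1,n_2\in\mathcal N$ so small that $n_0-n_1-n_2\in C^+$. Choose $e_1,e_2$ so that $(k,e_1,e_2)$ is biorthogonal to $(n_0,\,n_1+n_2,\,n_1-n_2)$. The left side of (4.1) then gives $\xi_0\ge\xi_1\ge|\xi_2|$.

(ii) For polyhedral $C$ one has $C+\mathbb Rk=\mathcal N^+$. Hence $k$ is an interior, flat or curved point according as $\dim\mathcal N$ is $0$, $1$ or at least $2$.

(iii) A Lorentz cone of dimension at least three is curved at every boundary point $k=\kappa(1,u)$, where $\kappa>0$ and $|u|=1$. Take $e_1=\kappa(1,-u)$ and $e_2=2\kappa(0,u')$, with $u'$ a unit vector orthogonal to $u$. Similarly, the semidefinite cone is curved at $k=\operatorname{diag}(\kappa_1,\dots,\kappa_{m-1},0)$ with $\kappa_1>0$. Take $e_1=E_{mm}$ and $e_2=\sqrt{\kappa_1}(E_{1m}+E_{m1})$, where $E_{ij}$ are the matrix units.

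### 4.1 Objectives for which the criterion holds

We use the Gerstewitz functional $s(y):=\inf\{t\in\mathbb R\mid y\in tk-C\}$. It is sublinear and lower semicontinuous, with values in $\mathbb R\cup\{+\infty\}$ and domain $\mathbb Rk-C$. Moreover, $s(y)\le t$ if and only if $y\in tk-C$.

Besides Ekeland's Variational Principle, we need two classical results.

- *Robinson's theorem* [14]. If $f'(x_0)X+C=Y$, then there is $\kappa>0$ such that $d(x,(f+C)^{-1}(y))\le\kappa\, d(y,f(x)+C)$ for $(x,y)$ near $(x_0,f(x_0))$.
- *The minimax theorem* [9]. Let $V\subseteq X$ be nonempty, convex and weakly compact. If $\phi:V\times X\to\mathbb R$ is affine in each variable and weakly continuous in the first, then $\min_v\sup_w\phi=\sup_w\min_v\phi$.

The next lemma explains the role of degree three.

**Lemma 4.3.** *Let $T$ be a cubic form on a reflexive space $Z$, and let $V\subseteq Z$ be bounded, closed and convex. Suppose that for every $x\in Z$ there is $v\in V$ with $T'(x)v\le0$. Then for every $\eta>0$ there is $u\in V+B(0,\eta)$ with $T(u)\le0$.*

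**Proof.** Fix an integer $j\ge1$. Put $x_0=0$ and $x_{i+1}=x_i+v_i/j$ for $0\le i<j$, where $v_i\in V$ and $T'(x_i)v_i\le0$. The last point $u_j:=x_j$ belongs to $V$ by convexity. Since $T''$ is bounded on bounded sets, each step increases $T$ by at most $M/j^2$, with $M$ independent of $i$ and $j$. Thus $T(u_j)\le M/j$. Passing to a subsequence, we may assume that $u_j\to u\in V$ weakly.

Suppose that $T>0$ on $V+B(0,\eta)$. Then $T(u_j)\to0$. For some $M'$ and all $\|w\|<\eta$,
$$0<T(u_j+w)\le T(u_j)+T'(u_j)w+M'\|w\|^2,$$
and therefore $\|T'(u_j)\|\to0$.

Let $\check T$ be the symmetric trilinear form associated with $T$. For $\|w\|<\eta$,
$$0<T(u_j+w)+T(u_j-w)=2T(u_j)+6\check T(u_j,w,w).$$
Passing to the limit and using homogeneity gives $\check T(u,w,w)\ge0$ for all $w\in Z$. Consequently,
$$0\le\check T(u,u_j-u,u_j-u)=\tfrac13T'(u_j)u-2\check T(u,u,u_j)+T(u)\longrightarrow-T(u).$$
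This contradicts $T(u)>0$. $\square$

**Theorem 4.4.** *Let $X$ be reflexive. The criterion holds for $(f,C)$ under each of the following assumptions:*

*(a) (Interiority Condition) $k\in\operatorname{int}C$;*

*(b) (Quadratic Condition) $f$ is a polynomial of degree at most two;*

*(c) (Cubic Condition) $f$ is a polynomial of degree at most three and $C$ is flat at $k$.*

**Proof.** Assume (I). By Lemma 2.4, the convex and weakly compact sets
$$V(x):=\{v\in\overline B(0,1/c)\mid f'(x)v+k\in-C\}$$
are nonempty for $x\in B(\bar x,r)$. If $x_j\to x$ and $v_j\in V(x_j)$, then a subsequence of $(v_j)$ converges weakly to an element of $V(x)$.

*Step 1: reduction to a local property.* It is enough to prove the following at every $x_0\in B(\bar x,r)$.

**(D)** For each $a\in(0,c)$ there are points $x$ arbitrarily close to $x_0$ with $s(f(x)-f(x_0))<-a\|x-x_0\|$.

Indeed, given $\rho$ and $\tau$ as in (O), choose $a\in(0,c)$ and $\rho'\in(0,\rho)$ with $\tau<a\rho'$. If the inclusion in (O) fails, then $\psi:=s(f(\cdot)-f(\bar x))$ is greater than $-\tau$ on $\overline B(\bar x,\rho')$. Ekeland's principle gives a point $x_0$ that minimizes $\psi+a\|\cdot-x_0\|$ on this ball and satisfies $\psi(x_0)+a\|x_0-\bar x\|\le0$. Hence $\|x_0-\bar x\|<\rho'$. Since $\psi(x)\le\psi(x_0)+s(f(x)-f(x_0))$, this contradicts (D).

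We now prove (D), using only that $V(x)\ne\emptyset$ near $x_0$. After translations, $x_0=0$ and $f(0)=0$. Write $L:=f'(0)$.

*Step 2: the regular case.* Suppose that $L^*n\ne0$ for all $n\in\mathcal N\setminus\{0\}$, and take $v\in V(0)$. Every $y^*\in C^+$ satisfies $\langle L^*y^*,v\rangle\le-\langle y^*,k\rangle$. Thus $L^*y^*\ne0$ for all $y^*\in C^+\setminus\{0\}$, which means that $LX+C=Y$.

As $h\downarrow0$, we have $d(-hk,f(hv)+C)=o(h)$. Robinson's theorem gives $x_h=hv+o(h)$ with $s(f(x_h))\le-h$, and (D) follows. This settles (a).

From now on, let $n\in\mathcal N\setminus\{0\}$ satisfy $L^*n=0$. Write
$$g(x):=\langle n,f(x)\rangle=\tfrac12\langle Ax,x\rangle+T(x),$$
where $A:X\to X^*$ is symmetric and $T$ is a cubic form. Put $Z:=\ker A$. By the definition of $V(x)$,
$$g'(x)v\le0\quad\text{for all }v\in V(x). \tag{4.2}$$

*Step 3: case (b).* Here $T=0$. We use induction on $\dim Y$, the case $\dim Y=1$ being covered by Step 2.

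Let $x\in Z$ be near $0$, and let $w\in X$. We have $g'(x+hw)=hAw$. Apply (4.2) at $x+hw$ and take a weak limit as $h\downarrow0$. This gives $v\in V(x)$ with $\langle Aw,v\rangle\le0$. By the minimax theorem, a single $v\in V(x)$ satisfies this inequality for all $w$, so $v\in Z$.

The restriction $f|_Z$ takes its values in $Y_0:=\ker n$, and $k\in Y_0$. We have just shown that the sets $V(x)$ associated with $f|_Z$ and $C\cap Y_0$ are nonempty near $0$. The Gerstewitz functional of $C\cap Y_0$ is $s|_{Y_0}$. The induction hypothesis therefore gives (D).

*Step 4: case (c).* For $x\in Z$ and $w\in X$,
$$h^{-2}g'(hx+h^2w)\to Aw+T'(x)\quad\text{in norm as }h\downarrow0.$$
By (4.2), there is $v\in V(0)$ with $\langle Aw+T'(x),v\rangle\le0$. The minimax theorem again makes $v$ independent of $w$. Thus, for every $x\in Z$, there is $v\in V(0)\cap Z$ with $T'(x)v\le0$.

Given $\eta>0$, Lemma 4.3 provides $u\in Z$ and $v\in V(0)\cap Z$ such that
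$$\|u-v\|<\eta,\qquad T(u)\le0.$$

By flatness, $\operatorname{dom}s$ is either $\{y\mid\langle n,y\rangle\le0\}$ or $\ker n$. In the second case the argument also applies to $-n$. Since the $\eta$-neighborhood of $V(0)\cap Z$ in $Z$ is convex, we can then arrange that $T(u)=0$. In both cases,
$$f(hu)-hLv\in\operatorname{dom}s\quad\text{for all }h>0,$$
because $n$ takes the value $h^3T(u)$ at this vector.

A finite sublinear function on a closed half-space or hyperplane of $Y$ is bounded above by $M\|\cdot\|$ for some $M$. As $s(Lv)\le-1$, we get
$$s(f(hu))+a\|hu\|\le h\Big(-1+M\|L\|\eta+\frac ac+a\eta+o(1)\Big).$$
Choosing first $\eta$ and then $h$ small proves (D). $\square$

### 4.2 Sharpness of the assumptions

We start with reflexivity.

**Proposition 4.5.** *If $X$ is not reflexive and $k\notin\operatorname{int}C$, there is a counterexample $(f,C)$ on $X$ of degree two.*

**Proof.** We first find a separable norm closed subspace $Z\subseteq X^*$ that is not weak$^*$ closed. The space $X^*$ contains a separable nonreflexive closed subspace $W$. If $W$ is not weak$^*$ closed, take $Z=W$. Otherwise $W=E^*$ for the nonreflexive space $E=X/W_\perp$, and we take for $Z$ the kernel of an element of $E^{**}\setminus E$.

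Choose $\ell\notin Z$ in the weak$^*$ closure of $Z$, and a dense sequence $(x_i^*)$ in the unit ball of $Z$. Put $q(x):=\sum_i2^{-i}\langle x_i^*,x\rangle^2$. Then $q'(x)\in Z$ for all $x$, and $q(x)=0$ implies $\ell(x)=0$.

Take $n\in\mathcal N$ and $e\in Y$ with $\langle n,e\rangle=1$, and set $f(x):=\ell(x)k+q(x)e$. Condition (I) holds with $c=d(\ell,Z)$. If $f(x)\in-C$, then $q(x)\le0$, so $f(x)=0$. $\square$

The two remaining counterexamples rest on the following construction.

**Proposition 4.6.** *Let $H=L^2(0,\infty)$. There are a quartic form $q$ on $\mathbb R\times H$ and a constant $M$ such that $q(t,z)>0$ for $(t,z)\ne0$ and*
$$|\partial_tq(t,z)|\le M\|\nabla_zq(t,z)\|\quad\text{for all }(t,z). \tag{4.3}$$

**Proof.** Put $\omega(\sigma):=e^{-\sigma}$, so that $\|\omega\|^2=1/2$, and
$$(Gz)(\sigma):=\frac1{12}\int_0^\infty e^{-|\sigma-\sigma'|}z(\sigma')\,d\sigma'.$$
The function $e^{-|\cdot|}$ and its derivative have norm one in $L^2(\mathbb R)$. Hence, for $z\in H$, both $\sup|Gz|$ and the Lipschitz constant of $Gz$ are at most $\|z\|/12$. Also, $\|Gu\|\le\|u\|_{L^1}/12$ for $u\in L^1(0,\infty)$. Define
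$$\pi(z):=\|z-\omega\|^2-1,\qquad\alpha(z):=\int_0^\infty\omega z^2,\qquad\beta(z):=\int_0^\infty\omega z^2\,Gz,$$
and put $p_0:=\frac14\pi^2+\alpha$ and $p:=p_0+\beta$. The required form is the homogenization of $p$:
$$q(t,z):=\tfrac14\big(\|z-t\omega\|^2-t^2\big)^2+t^2\alpha(z)+t\beta(z). \tag{4.4}$$

*Step 1: positivity.* We have $p_0>0$, since $\alpha$ vanishes only at $0$ and $\pi(0)=-1/2$. Moreover,
$$|\beta|\le\alpha\|z\|/12\le\|z\|^3/12.$$
If $\|z\|\le4$, this gives $|\beta|\le p_0/3$. If $\|z\|\ge4$, then $\pi\ge\|z\|^2/2$ and $p_0\ge\|z\|^4/16$, so the same bound holds. Thus
$$|\beta|\le\tfrac13p_0,\qquad 0<\tfrac23p_0\le p\le\tfrac43p_0. \tag{4.5}$$
Since $q(t,z)=t^4p(z/t)$ for $t\ne0$ and $q(0,z)=\|z\|^4/4$, the form $q$ is positive away from the origin.

In Steps 2–4 we prove that, for some $M_0$,
$$p(z)\le M_0(1+\|z\|)\|\nabla p(z)\|\quad\text{for all }z\in H. \tag{4.6}$$

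*Step 2: the radial derivative.* Direct computation gives
$$\nabla p(z)=\pi(z)(z-\omega)+2\omega z(1+Gz)+G(\omega z^2), \tag{4.7}$$
$$\langle\nabla p(z),z\rangle=\tfrac12\pi\big(\pi+\tfrac12+\|z\|^2\big)+2\alpha+3\beta. \tag{4.8}$$
If $\pi(z)\ge0$, then (4.5) and (4.8) give $\langle\nabla p(z),z\rangle\ge2p_0+3\beta\ge p$, and (4.6) follows.

Suppose now that $\mu:=-\pi(z)>0$, and write $\Delta:=\|\nabla p(z)\|$. Then $\mu\le1$, $\|z-\omega\|<1$ and $\|z\|<2$. In particular, $|Gz|\le1/6$ and $\frac32\alpha\le2\alpha+3\beta\le\frac52\alpha$. From (4.8),
$$\alpha\le\tfrac43\Delta+\tfrac32\mu,\qquad\tfrac52\alpha\ge\tfrac\mu2\big(\tfrac12-\mu\big)-2\Delta. \tag{4.9}$$
The first inequality and (4.5) give $p\le3(\Delta+\mu)$. It is therefore enough to bound $\Delta/\mu$ below by a positive absolute constant. We may assume that $\Delta\le\mu/32$, and then $\alpha\le2\mu$.

*Step 3: a point where the coefficient of $z$ vanishes.* Write (4.7) as
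$$\nabla p(z)=bz+S,\qquad b:=2\omega(1+Gz)-\mu,\qquad S:=\mu\omega+G(\omega z^2).$$
The function $b$ is continuous, positive at $0$, and tends to $-\mu$ at infinity. So $b(\sigma_0)=0$ for some $\sigma_0$, and $\omega_0:=\omega(\sigma_0)$ lies in $[\mu/3,\mu]$. We claim that
$$S(\sigma_0)\ge c_1\mu,\qquad c_1:=10^{-6}. \tag{4.10}$$

If $\mu\ge1/4$, then $S(\sigma_0)\ge\mu\omega_0\ge\mu/12$.

If $\mu<1/4$, the second inequality in (4.9) gives $\alpha\ge\mu/40$. From (4.7),
$$\tfrac53\|\omega z\|\le\Delta+\mu\|z-\omega\|+\alpha/12\le\tfrac53\mu,$$
so $\|\omega z\|\le\mu$. Since $\omega(\sigma)e^{|\sigma-\sigma_0|}\le\omega_0+\omega(\sigma)^2/\omega_0$, it follows that
$$\int_0^\infty\omega z^2e^{|\sigma-\sigma_0|}\,d\sigma\le\omega_0\|z\|^2+\frac{\|\omega z\|^2}{\omega_0}\le7\mu.$$
The Cauchy–Schwarz inequality now gives
$$\frac{\mu^2}{1600}\le\alpha^2\le7\mu\int_0^\infty\omega z^2e^{-|\sigma-\sigma_0|}\,d\sigma\le84\,\mu\,S(\sigma_0),$$
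which proves (4.10).

*Step 4: the lower bound for the gradient.* Let $h\in(0,1]$ and $I:=[\sigma_0,\sigma_0+h]$. On $I$ we have $S\ge e^{-h}S(\sigma_0)\ge c_1\mu/3$. Also, $|b'|\le2\omega_0(\frac76+\frac16)\le3\mu$ almost everywhere on $I$, so $|b|\le3\mu h$ there. Therefore
$$\Delta\ge\|S\|_{L^2(I)}-\|bz\|_{L^2(I)}\ge\mu\Big(\frac{c_1\sqrt h}3-6h\Big).$$
The choice $\sqrt h=c_1/36$ gives $\Delta\ge c_1^2\mu/216$. This completes the proof of (4.6).

*Step 5: homogenization.* For $t\ne0$ and $\zeta:=z/t$,
$$\nabla_zq=t^3\nabla p(\zeta),\qquad\partial_tq=t^3\big(4p(\zeta)-\langle\nabla p(\zeta),\zeta\rangle\big).$$
If $\|\zeta\|\le4$, then (4.3) follows from (4.6). If $\|\zeta\|\ge4$, Steps 1 and 2 give
$$\|\nabla p(\zeta)\|\ge p(\zeta)/\|\zeta\|\ge\|\zeta\|^3/24.$$
The polynomial $4p(\zeta)-\langle\nabla p(\zeta),\zeta\rangle$ has degree at most three, so (4.3) holds again. The case $t=0$ follows by continuity. $\square$

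To pass from degree four to degree three, we need a representation of this form.

**Lemma 4.7.** *For the form (4.4), there are a quadratic form $N$ on $\mathbb R\times H$, a separable Hilbert space $E$, and a homogeneous quadratic polynomial $R:\mathbb R\times H\to E$ such that $q=N^2-\|R\|^2$.*

**Proof.** Write $q_1\preceq q_2$ if $q_2-q_1=\|R\|^2$ for some $E$ and $R$ as in the statement. This relation is transitive and compatible with sums and positive multiples. It suffices to show that each term of (4.4) is $\preceq$ a positive multiple of $\|x\|^4$, where $x=(t,z)$.

A product of two nonnegative quadratic forms is $\succeq0$, since it can be written as $\|A_1x\otimes A_2x\|^2$ with bounded operators $A_1,A_2$. For quadratic forms $N_1,N_2$, this has two consequences.

- If $|N_1|\le\lambda\|x\|^2$, then $N_1^2\preceq\lambda^2\|x\|^4$, by factoring the difference.
- If $0\le N_1,N_2\le\|x\|^2$, then $N_1N_2\preceq N_1\|x\|^2\preceq\|x\|^4$.

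These cover the first two terms of (4.4). For the third, put $D(z):=G(\omega z^2)$. Then
$$2t\beta(z)=2\langle tz,D(z)\rangle\preceq t^2\|z\|^2+\|D(z)\|^2.$$
By Fubini's theorem, $\|D(z)\|^2=\iint\Gamma(\sigma,\sigma')z(\sigma)^2z(\sigma')^2\,d\sigma\,d\sigma'$, where
$$\Gamma(\sigma,\sigma'):=\frac{\omega(\sigma)\omega(\sigma')}{144}\int_0^\infty e^{-|\xi-\sigma|-|\xi-\sigma'|}\,d\xi\in[0,1].$$
Thus $\|z\|^4-\|D(z)\|^2$ is the squared norm of $\sqrt{1-\Gamma}\,(z\otimes z)$ in $L^2((0,\infty)^2)$. Since $t^2\|z\|^2\preceq\|x\|^4$ and $\|z\|^4\preceq\|x\|^4$, the proof is complete. $\square$

**Theorem 4.8.** *Let $X=\ell_2$.*

*(i) If $k\notin\operatorname{int}C$, there is a counterexample $(f,C)$ of degree four.*

*(ii) If $C$ is curved at $k$, there is a counterexample $(f,C)$ of degree three.*

**Proof.** Let $q$ be the form (4.4). For each $x=(t,z)$ there is $v=(1,v_z)$ with
$$q'(x)v=0,\qquad\|v_z\|\le M.$$
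Indeed, by (4.3) we may take $v_z:=-\partial_tq\,\nabla_zq/\|\nabla_zq\|^2$ if $\nabla_zq\ne0$, and $v_z:=0$ otherwise.

(i) Take $n\in\mathcal N$ and $e\in Y$ with $\langle n,e\rangle=1$, and put $f(x):=tk+q(x)e$. Then $f'(x)v=k$, so (I) holds on the whole space with $c=(1+M^2)^{-1/2}$. If $f(x)\in-C$, then $q(x)=\langle n,f(x)\rangle\le0$, and hence $x=0$.

(ii) Take $N,E,R$ from Lemma 4.7. On $(\mathbb R\times H)\times E\times\mathbb R$, with points $\tilde x=(x,W,w)$, define
$$g_1:=\|W\|^2-2\langle W,R(x)\rangle+2wN(x)-w^2,\qquad g_2:=w-N(x).$$
These polynomials have degree at most three, and
$$g_1+g_2^2=\|W-R(x)\|^2+q(x). \tag{4.11}$$
With $e_1,e_2$ from (4.1), put $f:=tk+g_1e_1+g_2e_2$.

The derivatives of $g_2$, $W-R(x)$ and $q$ vanish in the direction
$$\tilde v:=(v,R'(x)v,N'(x)v).$$
By (4.11), so does the derivative of $g_1$. Hence $f'(\tilde x)\tilde v=k$. The vectors $\tilde v$ are bounded for $\tilde x\in B(0,1)$, so (I) holds at $0$ with $r=1$ and some $c>0$.

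Let $\tilde x\in B(0,1)$ satisfy $f(\tilde x)\in-C$. By (4.1), $g_1\le0$ and $g_2^2\le tg_1\le-g_1$. Then (4.11) gives $x=0$ and $W=0$. In particular $t=0$, so $g_2=0$ and $w=0$. Thus $0$ is a $(1,0,k)$-nondominated solution. $\square$

Theorems 3.1, 3.2, 4.4 and 4.8, together with Remark 4.2, prove the table in the introduction.

## 5 Necessary conditions for approximately nondominated points

The openness results give the following multiplier rules.

**Theorem 5.1.** *Let $\bar x$ be an $(\varepsilon,\delta,k)$-nondominated solution with respect to a vds $K$. Put $P:=\bigcap_{x\in B(\bar x,\varepsilon)}K(x)$, and let $\lambda>\delta/\varepsilon$.*

*(i) Suppose that $K$ has closed graph, and that $X$ is finite dimensional or $f$ is affine. Then there are $x_1,x_2\in B(\bar x,\varepsilon)$ and $y^*\in K(x_2)^+$ such that*
$$\langle y^*,k\rangle=1,\qquad\|f'(x_1)^*y^*\|<\lambda. \tag{5.1}$$

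*(ii) Suppose that $X$ is reflexive and that $(f,P)$ satisfies one of the assumptions (a)–(c) of Theorem 4.4. Then (5.1) holds for some $x_1\in B(\bar x,\varepsilon)$ and $y^*\in P^+$.*

**Proof.** (i) Otherwise (I) holds with $c=\lambda$ and $r=\varepsilon$. Theorem 3.1 gives (O), and any $\tau\in(\delta,\lambda\varepsilon)$ contradicts (2.1).

(ii) The point $\bar x$ is also $(\varepsilon,\delta,k)$-nondominated with respect to the constant structure $P$. Repeat the argument with Theorem 4.4. $\square$

**Remark 5.2.** For the single-valued unconstrained problems considered here, Theorem 5.1 dispenses with the Aubin and constants conditions of [6, Theorem 4.10]. Apart from case (a) of (ii), it also dispenses with the interiority condition.

Its degree bounds are sharp. In each counterexample, the origin is $(r,\delta,k)$-nondominated for every $\delta\ge0$, while (5.1) is impossible for $\lambda\le c$. Thus (i) fails for quadratic objectives by Theorem 3.2. By Theorem 4.8, (ii) fails for cubic objectives at curved points and for quartic objectives at all boundary points.

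**Remark 5.3.** Consider the scalar problem
$$\text{minimize }t\quad\text{subject to }q(t,z)\le0,$$
with $q$ given by (4.4). Its solution is the origin. The gradient of the Lagrangian has norm at least $(1+M^2)^{-1/2}$ at every point and for every multiplier. Hence the problem has no strong asymptotic KKT sequence in the sense of [3].

## 6 Conclusions

The finite dimensionality of the decision space in the directional openness theorem of [6] cannot be removed, even for a polynomial objective on $\ell_2$ and the ordering cone $\mathbb R^2_+$. On reflexive spaces it can be replaced by a bound on the degree. We determined the best bound for all polyhedral, Lorentz and semidefinite cones, and for the class of variable domination structures with closed graph.

The variation of the cone is an obstruction in itself. Every cone in Theorem 3.2 is flat at $k$ and, if held constant, admits all cubic objectives. When these cones vary, the criterion already fails for a quadratic objective.

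One case remains undecided. A nonpolyhedral cone may be neither flat nor curved at a boundary point. Theorems 4.4 and 4.8 show that the critical degree is then two or three, and we have not determined which.

## References

[1] A. A. Ahmadi, J. Zhang, Complexity aspects of local minima and related notions, *Adv. Math.* 397 (2022), 108119.

[2] T. Q. Bao, B. S. Mordukhovich, A. Soubeyran, C. Tammer, Vector optimization with domination structures: variational principles and applications, arXiv:2102.08195.

[3] E. Börgens, C. Kanzow, P. Mehlitz, G. Wachsmuth, New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, *SIAM J. Optim.* 30 (2020), 2956–2982; arXiv:1912.06531.

[4] J. M. Borwein, H. Wolkowicz, Regularizing the abstract convex program, *J. Math. Anal. Appl.* 83 (1981), 495–530.

[5] S. T. Dinh, T. S. Pham, Characterizations of directional openness for set-valued mappings, arXiv:2207.12240.

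[6] M. Durea, C. Günther, R. Strugariu, C. Tammer, Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure, arXiv:2503.06681.

[7] M. Durea, M. Panţiruc, R. Strugariu, A new type of directional regularity for mappings and applications to optimization, *SIAM J. Optim.* 27 (2017), 1204–1229.

[8] G. Eichfelder, *Variable Ordering Structures in Vector Optimization*, Springer, 2014.

[9] K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. USA* 39 (1953), 42–47.

[10] J. Ferrer, A polynomial of degree four not satisfying Rolle's theorem in the unit ball of $l_2$, *Czechoslovak Math. J.* 55 (2005), 499–501.

[11] I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, *Proc. Amer. Math. Soc.* 3 (1952), 170–174.

[12] S. Kakutani, Topological properties of the unit sphere of a Hilbert space, *Proc. Imp. Acad. Tokyo* 19 (1943), 269–271.

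[13] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, 2006.

[14] S. M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, *SIAM J. Numer. Anal.* 13 (1976), 497–513.

[15] S. A. Shkarin, On Rolle's theorem in infinite-dimensional Banach spaces, *Mat. Zametki* 51 (1992), 128–136.

[16] J. Vanderwerff, Q. J. Zhu, A limiting example for the local "fuzzy" sum rule in nonsmooth analysis, *Proc. Amer. Math. Soc.* 126 (1998), 2691–2697.
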